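\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{The SNR Threshold of mmWave Beam Tracking\\ from Power Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the order of the Signal-to-Noise Ratio (SNR) needed to keep an $M$-antenna array aligned with a mobile that reports only received power. The direction of the mobile is a Gaussian random walk with step $\sigma\le 1/M$, the SNR before beamforming is $\rho$, and $H=\log_2M$. Comparing beams one codebook level at a time, as in Dynamic Beam Zooming, calls for $\rho$ of order $\sigma$. We show that the true threshold is of order $\sigma/H$. Let $\rho=b\sigma/H$ and $M\to\infty$. If $b<\pi/\ln2$, the long-run beamforming gain of every adaptive policy stays bounded. If $b>24$, a policy that plays win-stay, lose-shift at all levels simultaneously has gain at least of order $M^{1-24/b}$. More generally, the fraction of the gain of a large array that can be retained decays exponentially in $\sigma/\rho$. With complex samples, this fraction is at least of order $\rho/\sigma$.
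\end{abstract}

\begin{IEEEkeywords}
Millimeter-wave, beam tracking, hierarchical codebooks, noncoherent detection, fundamental limits.
\end{IEEEkeywords}

\section{Introduction}

A millimeter-wave (mmWave) link obtains its array gain only while a narrow beam points at the receiver. The base station must therefore follow a Mobile Entity (ME) as it moves, often from reports of the Reference Signal Received Power (RSRP) alone. The Dynamic Beam Zooming (DBZ) algorithm of Blinn and Bloch \cite{dbz} does so by playing a best-arm identification game on a sliding window at each level of a hierarchical codebook. Its guarantee requires the window to be longer than the sample complexity of the level and shorter than the time that the ME stays in a beam \cite[Sections V-B and V-F]{dbz}.

These two constraints are in balance under the Gaussian-jump motion of \cite[Appendix D]{dbz}. A lossless beam covering a fraction $w$ of the directions has gain $1/w$. At a low SNR $\rho$, its RSRP separates from noise after about $(w/\rho)^2$ samples. An ME with step $\sigma$ leaves the beam after about $(w/\sigma)^2$ samples. The ratio $(\sigma/\rho)^2$ does not depend on $w$, so when $\rho\ll\sigma$ the window is too short at every level, and neither zooming out nor pruning levels repairs it.

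We ask whether \emph{any} algorithm can track an ME for which no level has an admissible window. The answer is yes, until the windows are too short by a factor of order $H^2$, where $H$ is the depth of the codebook. Beyond that point, every algorithm fails.

\subsection{Related Works}

A first class of results concerns a static user. Hierarchical codebooks \cite{alkhateeb} have been analyzed through posterior matching \cite{chiu} and through large deviations of power measurements \cite{liu}. Evidence about a static user never expires, so low SNR only delays alignment.

A second class designs trackers. Besides DBZ, it includes the Bayesian method of \cite{abt} and the recursive method of \cite{li}, whose Cram\'er--Rao benchmark is derived for a static direction. We know of no converse in this class that identifies the SNR at which tracking a random walk becomes impossible.

A third class studies search with measurement-dependent noise \cite{kaspi,zhou}. It provides converses for targets of unknown constant velocity, whose motion creates no new uncertainty over time.

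A final class, from statistical physics, studies a random walker when every site is sensed at every step \cite{kim,gerbino,mcculloch}. In one dimension, tracking then succeeds at any measurement strength. In two dimensions, \cite{mcculloch} predicts by renormalization an error exponential in the inverse \emph{square} of the measurement contrast. This is the closest phenomenon to ours, but the observer there controls nothing; \cite{gerbino} lists optimized protocols as a direction for further work. With one steered beam, we prove a loss exponential in the inverse \emph{first} power of $\rho/\sigma$.

Several of our tools are classical. The converse uses Zakai's unnormalized filter \cite{zakai}. The win-stay, lose-shift rule is due to Robbins \cite{robbins}. Our quadratic detector is modeled on the change of measure that Giacomin, Lacoin and Toninelli use for marginal pinning models \cite{glt}. The outer loop follows zooming quantizers \cite{brockett}, with a potential function of the type used by Nair and Evans \cite{nair}.

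\subsection{Contributions and Outline}

\begin{itemize}
\item We prove a converse for all adaptive policies and all unit-norm beamformers. The gain is bounded if $\rho\le4.53\,\sigma/H$.
\item We introduce Nested Beam Switching (NBS), whose gain is at least $cM2^{-24\sigma/\rho}$. Together with the converse, this locates the threshold for large arrays within $7.3$~dB. NBS uses only the narrowest beams and gains a little from every level, although none of its comparisons is reliable.
\item We show that discarding the phase can cost nearly the whole array. At $\rho=\sigma/H$, complex samples give a gain of at least $cM/H$, while RSRP gives a bounded gain.
\end{itemize}
Section~\ref{sec:model} states the model. Section~\ref{sec:probes} introduces the probes that take the place of wide beams. Section~\ref{sec:alg} describes NBS, and Section~\ref{sec:analysis} states and proves the results.

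\section{System Model}\label{sec:model}

\subsection{Channel and Kinematic Models}

We describe the direction of the ME by its spatial frequency $\theta_n\in\mathbb{R}/\mathbb{Z}$, and write $|x|$ for the distance from $x$ to $0$ on this circle. The increments $\theta_n-\theta_{n-1}$ are i.i.d.\ $\mathcal N(0,\sigma^2)$, and $\theta_0$ is uniform unless stated otherwise. We write $\omega$ for the trajectory. Throughout, $M\ge2$ and $0<\sigma\le1/M$, so a typical step is at most one beamwidth.

The array response is $\mathbf a(\theta)=(e^{2\pi\jmath k\theta})_{k=0}^{M-1}$. At time $n\ge1$, the base station applies a unit vector $\mathbf f_n\in\mathbb C^M$ and learns the RSRP
\begin{equation}
y_n=|z_n|^2,\qquad z_n=\sqrt\rho\,\mathbf a(\theta_n)^{\mathsf H}\mathbf f_n+v_n,
\end{equation}
where the $v_n$ are i.i.d.\ $\mathcal{CN}(0,1)$. The beam pattern $g_n(\theta)=|\mathbf a(\theta)^{\mathsf H}\mathbf f_n|^2$ is a nonnegative trigonometric polynomial of degree less than $M$. It has integral $1$ and is at most $M$.

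\subsection{Tracking Problem}

A policy chooses $\mathbf f_n$ from $y_1,\dots,y_{n-1}$ and its own randomness, knowing $M$, $\sigma$ and $\rho$. We study the optimal long-run gain
\begin{equation}\label{eq:gain}
G^*=\sup_{\text{policies}}\ \liminf_{N\to\infty}\frac1N\sum_{n=1}^N\E\, g_n(\theta_n).
\end{equation}
Any fixed beam has gain $1$, so $1\le G^*\le M$. When $\rho M\le1$, the relative spectral efficiency $\ln(1+\rho g)/\ln(1+\rho M)$ of a beam with gain $g$ lies between $g/M$ and $g/(M\ln2)$. Thus $G^*/M$ is, within a constant factor, the optimal value of the metric used in \cite{dbz}. We set
\[
s=\rho/\sigma,\qquad H=\log_2M,\qquad b_0=\pi/\ln2\approx4.532 .
\]

The letters $c$ and $C$ denote positive universal constants that may change from line to line, and $\E[Y;\mathcal E]$ means $\E[Y\one_{\mathcal E}]$. We write $\Phi$ for the standard normal distribution function and $\varphi_t$ for the density of $\mathcal N(0,t^2)$ wrapped on the circle. For $0<t\le1$,
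\begin{equation}\label{eq:heat}
(2\pi t^2)^{-1/2}e^{-|x|^2/(2t^2)}\le\varphi_t(x)\le 2/t .
\end{equation}

\section{Hierarchical Probes and Structure}\label{sec:probes}

\subsection{Probe Characteristics}

The pencil beam at $x$ is $\mathbf a(x)/\sqrt M$. Its pattern is $F(\theta-x)$, where
\begin{equation}\label{eq:fejer}
F(x)=\frac{\sin^2(\pi Mx)}{M\sin^2(\pi x)}\le\min\Big\{M,\frac1{4M|x|^2}\Big\}.
\end{equation}
A \emph{probe} is a policy of fixed duration $T$ that uses only pencil beams. A \emph{run centered at $x$} executes the probe with all pointing directions translated by $x$, with fresh randomness and no memory of earlier runs. The center is $0$ by default. We define the scale, exposure and score of a run by
\[
\ell=\sigma\sqrt T,\qquad L=\frac1T\sum_{n=1}^Tg_n(\theta_n),\qquad S=\frac1{\sqrt T}\sum_{n=1}^T(y_n-1).
\]
The \emph{gain} of the probe is $A=\E L$, for uniform $\theta_0$, and its \emph{strength} is $\delta=sA$. A probe is \emph{regular} if its beams point within $3\ell$ of its center and
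\begin{equation}\label{eq:regular}
\ell\ge\frac1{sM},\qquad A\ge1,\qquad \E L^2\le\frac{20A^2}{\ell}.
\end{equation}

A regular probe plays the role of a beam of width about $\ell$ whose pattern has integral $A$. The pattern of a physical beam has integral exactly $1$. Feedback within a run allows $A$ to be much larger.

\subsection{Induced Reward Structure}

Given $\omega$ and the past, $y_n$ has moment generating function
\[
t\mapsto(1-t)^{-1}\exp\big(\rho g_n(\theta_n)\,t/(1-t)\big).
\]
We may therefore construct it as $y_n=\xi_n+\xi_n'$. The $\xi_n$ are i.i.d.\ unit exponentials independent of $\omega$. The variable $\xi_n'$ is a sum of a Poisson number, with mean $\rho g_n(\theta_n)$, of further unit exponentials. The score then splits into noise and signal:
\begin{equation}\label{eq:split}
S=Z+\Delta,\qquad Z=\frac1{\sqrt T}\sum_n(\xi_n-1),\qquad \Delta=\frac1{\sqrt T}\sum_n\xi_n'\ge0 .
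\end{equation}
Here $Z$ is independent of $\omega$, with mean $0$ and variance $1$, and
\begin{equation}\label{eq:meansignal}
\E[\Delta\mid\omega]=s\ell\,\E[L\mid\omega],\qquad \E\Delta=\delta\ell .
\end{equation}
Because of feedback, $Z$ and $\Delta$ are dependent.

\section{Algorithm: Nested Beam Switching}\label{sec:alg}

NBS builds a probe of constant strength, turns it into a detector, and uses the detector to zoom. It involves a large integer $m$ and small numbers $\delta_0$ and $\epsilon$, which are universal constants fixed in Section~\ref{sec:analysis}. We describe it for $s\le\delta_0/2$; larger $s$ will be reduced to this case.

\subsection{Amplification}\label{ssec:amp}

Let $\W$ be a probe of scale $\ell$, and call the time taken by one run of $\W$ a \emph{slot}. Put $\W^{(0)}=\W$ and
\[
n_k=2\cdot4^k,\qquad d_k=6\ell\sqrt{n_k/(2\pi)}=6\cdot2^k\ell/\sqrt\pi .
\]
A run of $\W^{(k+1)}$ centered at $x$ proceeds as follows.
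\begin{enumerate}
\item Draw a fair sign and run $\W^{(k)}$ twice at the corresponding point $x\pm d_k/2$. This first half takes $n_k$ slots.
\item Vote: add the scores of the first $n_k-1$ slots to an independent $\mathcal N(0,1)$ dither.
\item If the sum is positive, run $\W^{(k)}$ twice more at the same point. Otherwise, run it twice at the other point $x\mp d_k/2$.
\end{enumerate}
Write $\W^+=\W^{(m)}$. It has $R=4^m$ slots and scale $\ell_+=2^m\ell$. We denote its exposure and gain by $L_+$ and $A_+$.

The base probe $\W_0$ holds one pencil beam for $\lceil(\rho M)^{-2}\rceil$ samples, and $\W_{j+1}=\W_j^+$. We stop at the first $J$ for which $\W_J$ has strength at least $\delta_0/2$ or scale greater than $\delta_0$. If its scale exceeds $\delta_0$, NBS simply repeats $\W_J$. Otherwise, it uses $\W_J$ as follows.

\subsection{Detection}\label{ssec:det}

A \emph{$(p,\alpha)$-test at scale $u$}, centered at $X$, is a procedure of $2n$ samples, with $u^2\le n\sigma^2\le2u^2$, that may end with an alarm. It ignores its first $n$ measurements, so those beams are free. We require that
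\begin{itemize}
\item $\P(\text{alarm}\mid\theta_0)\ge p$ whenever $|\theta_0-X|\le u$;
\item $\P(\text{alarm}\mid\omega)\le\alpha$ whenever $\omega$ stays at distance at least $100u$ from $X$.
\end{itemize}
Let $\ell$ be the scale of $\W_J$. For $u\ge\ell$, put $N=\lceil(u/\ell)^2\rceil$ and $q(d)=(1+d)^{-1/2}$. NBS waits for $N$ slots and then runs $\W_J$ at $X$ for $N$ slots, obtaining scores $S_1,\dots,S_N$. With $\psi_i=\Phi(S_i)-\E\Phi(Z)$, it raises an alarm if
\begin{equation}\label{eq:Q}
Q=\sum_{i<i'}q(i'-i)\psi_i\psi_{i'}>\sqrt N(\ln N)^{3/4}.
\end{equation}

\subsection{Tracking Loop}\label{ssec:loop}

Suppose that tests are available at scales $u\in[u_0,\epsilon]$, and let $w_0=u_0/\epsilon$. The loop keeps a center $\hat\theta$ and a width $w\in[w_0,1]$, initially $0$ and $1$. (If $w_0>1$, a fixed beam is used instead.) Put $\eta=\epsilon^{3/2}$. Each stage has three steps.
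\begin{enumerate}
\item Let $X=\hat\theta+\mathrm{Unif}[-4w,4w]$, and run the test at scale $\epsilon w$ centered at $X$. During its free samples, use a pencil beam at an independent point $\hat\theta+\mathrm{Unif}[-8w,8w]$.
\item After an alarm, zoom in: $\hat\theta\leftarrow X$ and $w\leftarrow\max\{w/2,w_0\}$.
\item Otherwise, zoom out: $w\leftarrow\min\{(1+\eta)w,1\}$.
\end{enumerate}

\section{Analysis}\label{sec:analysis}

Our main result bounds the optimal gain from both sides.

\begin{theorem}\label{thm:main}
For all $M\ge2$, $\sigma\le1/M$ and $0<s=\rho/\sigma\le1$,
\begin{equation}
c\,M\,2^{-24/s}\ \le\ G^*\ \le\ C s^{-3/2}\big(1+M\,2^{-b_0/s}\big).
\end{equation}
For $s\ge1$, we have $G^*\ge cM$.
\end{theorem}

\begin{theorem}\label{thm:threshold}
Fix $b>0$, and let $M\to\infty$ with $\sigma\le1/M$ and $\rho=b\sigma/H$. If $b<b_0$, then
\[
\frac1{1-b/24}\le\liminf G^*\le\limsup G^*\le\frac1{1-b/b_0}.
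\]
If $b>24$, then $c\,M^{1-24/b}\le G^*\le M^{1-b_0/b+o(1)}$.
\end{theorem}

We prove the converse in Section~\ref{ssec:converse}. Sections~\ref{ssec:local} and~\ref{ssec:level} show that amplification lowers $1/A$ by more than $s/24$ per binary level. We analyze the detector in Section~\ref{ssec:conf} and the loop in Section~\ref{ssec:zoom}. Section~\ref{ssec:proofs} assembles the theorems, and Section~\ref{ssec:coherent} treats complex samples.

\subsection{Converse}\label{ssec:converse}

The $k$th Fourier coefficient of the filter is excited in proportion to the current gain and decays at a rate proportional to $k^2$. It can therefore return only a fraction of order $s/k$ of that gain. Summing over $k<M$ produces the logarithm.

\begin{lemma}\label{lem:converse}
Let $K>0$, $\lambda=\operatorname{arsinh}(M/K)$ and $\bar s=(I_0(2\rho M)-1)^{1/2}/(M\sigma)$, where $I_0$ is the modified Bessel function. For every policy and every law of $\theta_0$,
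\begin{equation}\label{eq:converse}
\limsup_{N\to\infty}\frac1N\sum_{n=1}^N\E g_n(\theta_n)\le\frac{1+2K\sqrt{\pi\lambda}}{1-\frac{\bar s}{\pi}\big(\lambda+\frac1{2K}\big)},
\end{equation}
provided that the denominator is positive.
\end{lemma}

\begin{IEEEproof}
First let $\theta_0$ be deterministic. Let $\E_0$ refer to the law under which the $y_n$ are i.i.d.\ unit exponentials, independent of the policy's randomness. The likelihood ratio of a measurement with signal power $t$ is $l(t,y)=e^{-t}I_0(2\sqrt{ty})$. For $y=|v|^2$, this is the average of $\exp(2\sqrt t\,\mathrm{Re}(e^{\jmath\phi}v)-t)$ over a uniform phase $\phi$. Integrating over $v\sim\mathcal{CN}(0,1)$ gives $\E_0l(t,y)^2=I_0(2t)$. Since $(I_0(2t)-1)/t^2$ increases with $t$,
\begin{equation}\label{eq:lr}
\E_0\big(l(\rho g,y)-1\big)^2\le(\sigma\bar sg)^2\qquad(0\le g\le M).
\end{equation}

Let $\Lambda_n=\prod_{i\le n}l(\rho g_i(\theta_i),y_i)$, and let $\E_\omega$ average over the trajectory alone. Define
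\[
\bar g_n=\E_\omega[g_n(\theta_n)\Lambda_{n-1}],\qquad U_n(k)=\E_\omega[e^{2\pi\jmath k\theta_n}\Lambda_{n-1}].
\]
Then $\E g_n(\theta_n)=\E_0\bar g_n$. The Fourier coefficients of $g_n$ have modulus at most $1$, so
\begin{equation}\label{eq:modes}
\bar g_n\le\sum_{|k|<M}|U_n(k)|.
\end{equation}
With $r_k=e^{-2\pi^2\sigma^2k^2}$, independence of the increments gives
\begin{equation}\label{eq:duhamel}
U_n(k)=r_k^ne^{2\pi\jmath k\theta_0}+\sum_{i<n}r_k^{n-i}B_i(k),
\end{equation}
where $B_i(k)=\E_\omega[e^{2\pi\jmath k\theta_i}\Lambda_{i-1}(l(\rho g_i(\theta_i),y_i)-1)]$. Under $\E_0$, the $B_i(k)$ are martingale differences. By \eqref{eq:lr} and Minkowski's inequality, their conditional second moments are at most $(\sigma\bar s\bar g_i)^2$.

Put $\beta=e^{-4\pi^2\sigma^2K^2}$. For a finite horizon $N$, define $\|Y\|^2=(1-\beta)\sum_{n\le N}\beta^{n-1}\E_0|Y_n|^2$. By orthogonality, the sum in \eqref{eq:duhamel} has squared norm at most
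\[
\frac{\sigma^2\bar s^2\|\bar g\|^2}{(\beta r_k^2)^{-1}-1}\le\frac{\bar s^2\|\bar g\|^2}{4\pi^2(K^2+k^2)}.
\]
For the deterministic terms, let $\mu_n=\sum_{0<|k|<M}r_k^n$. The inequality $(1-e^{-x})/(e^{x'}-e^{-x})\le x/(x+x')$, valid for $x,x'>0$, yields
\[
\|\mu\|^2\le\sum_{0<|k|,|k'|<M}\frac{2K^2}{2K^2+k^2+k'^2}\le4\pi K^2\sum_{k=1}^{M-1}\frac1{\sqrt{K^2+k^2}}\le4\pi K^2\lambda .
\]
Applying the triangle inequality to \eqref{eq:modes}, we obtain
\[
\|\bar g\|\le1+2K\sqrt{\pi\lambda}+\frac{\bar s}{2\pi}\Big(\frac1K+2\lambda\Big)\|\bar g\| .
\]
The norm is finite, so it is at most the right side of \eqref{eq:converse}. By Cauchy--Schwarz and letting $N\to\infty$, so is $(1-\beta)\sum_{n\ge1}\beta^{n-1}\E g_n(\theta_n)$.

Given the history and the direction at any time $t$, the continuation of a policy is a policy with a deterministic start. The same bound thus holds for $(1-\beta)\sum_{n\ge1}\beta^{n-1}\E g_{t+n}(\theta_{t+n})$. Averaging over $t$ and using $g_n\le M$ proves \eqref{eq:converse}.
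\end{IEEEproof}

\subsection{Regularity of Probes}\label{ssec:local}

We first show that a regular probe collects its signal near its center, and on runs with typical noise.

\begin{lemma}\label{lem:local}
Let $s\le1$. The base probe is regular if its scale is at most $1$. For any regular probe, any $t\ge12$, and $\Theta=\max_{0\le n\le T}|\theta_n|$,
\[
\E\Delta^2\le C\delta^2\ell,\qquad \E[L;\Theta>t\ell]\le\frac{CA}{\sqrt t},\qquad \E[\Delta;\Theta>t\ell\text{ or }|Z|>t]\le\frac{C\delta\ell}{\sqrt t}.
\]
\end{lemma}

\begin{IEEEproof}
The base probe has $A=1$ and $1\le sM\ell\le\sqrt2$. By \eqref{eq:heat}, \eqref{eq:fejer} and $M\le1/\sigma$,
\[
\E L^2\le\frac MT+\frac2T\sum_{d=1}^T\frac2{\sigma\sqrt d}\le\frac9\ell .
\]

Now take any regular probe. The variable $\Delta-s\ell L$ is a sum of martingale differences with total variance $2\rho A$. By \eqref{eq:regular}, $\sigma\le1/M\le s\ell\le\delta\ell$, so $\rho A=\delta\sigma\le\delta^2\ell$. Also $\E(s\ell L)^2\le20\delta^2\ell$. This proves the first bound.

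When $|\theta_n|\ge6\ell$, \eqref{eq:fejer} gives
\begin{equation}\label{eq:sidelobe}
g_n(\theta_n)\le1/(M|\theta_n|^2).
\end{equation}
As $\theta_n$ is uniform, trajectories that stay outside $[-t\ell/2,t\ell/2]$ contribute at most $4/(Mt\ell)\le4A/t$ to $\E L$. On any other trajectory with $\Theta>t\ell$, the range $D$ of the unwrapped walk satisfies $D\ge t\ell/2$ and $|\theta_0|\le2D$. Since $D$ is independent of $\theta_0$ and $\E D^2\le C\ell^2$, this has probability at most $\E[4D;D\ge t\ell/2]\le C\ell/t$. Cauchy--Schwarz and \eqref{eq:regular} give the second bound.

For the third bound, use \eqref{eq:meansignal} on the event $\Theta>t\ell$. The event $\{\Theta\le t\ell,|Z|>t\}$ has probability at most $2t\ell\cdot t^{-2}$, and Cauchy--Schwarz applies again.
\end{IEEEproof}

To analyze $\W^+$, we compare it with a controller that hears only noise. The center of each slot belongs to
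\[
\mathcal X=\Big\{\sum_{k<m}\pm d_k/2\Big\},
\]
and we call the $m$ signs its \emph{digits}. For every slot $i$ and every $x\in\mathcal X$, generate a run of $\W$ centered at $x$, all conditionally independent given $\omega$. Denote its exposure by $L_{ix}$ and its score by $S_{ix}=Z_{ix}+\Delta_{ix}$. The controller of Section~\ref{ssec:amp} chooses centers $X_i$ and reads only $S_{iX_i}$. Let $X_i^0$ be the centers that it would choose, with the same signs and dithers, if it read the array $\mathbf Z=(Z_{ix})$ in place of $\mathbf S=(S_{ix})$. These centers are independent of $\omega$.

Let $\mathcal F_r$ be generated by the controller's signs and dithers, together with the trajectory and all runs up to the end of slot $r$. Each vote omits the last slot of its half, so $X_r$ and $X_r^0$ are $\mathcal F_{r-2}$-measurable for $r\ge3$. By \eqref{eq:heat}, the direction at the start of slot $r$ has conditional density at most $2/\ell$ given $\mathcal F_{r-2}$. Hence
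\begin{equation}\label{eq:guard}
\E[L_{rx}^p\mid\mathcal F_{r-2}]\le(2/\ell)\,\E L^p\qquad(p=1,2).
\end{equation}
Below, $C_m$ denotes a constant that depends only on $m$.

\begin{lemma}\label{lem:second}
For every $m\ge4$ and all sufficiently small $\delta_0$, if $\W$ is regular and $\delta,\ell\le\delta_0$, then $A_+\le2A$ and $\E L_+^2\le20A^2/\ell_+$.
\end{lemma}

\begin{IEEEproof}
Let $\mathcal E_r$ be the event that $X_i\ne X_i^0$ for some $i\le r$. It is empty for $r\le2$ and belongs to $\mathcal F_{r-2}$ otherwise. At the first vote on which the two controllers disagree, the dither lies in an interval of length at most $\sum_{i,x}\Delta_{ix}$. Thus $\P(\mathcal E_r)\le C_m\delta\ell$.

Write $L_r=L_{rX_r}$ and $L_r^0=L_{rX_r^0}$. The latter has the law of $L$. By \eqref{eq:guard}, for small $\delta_0$,
\[
\E L_r^p\le\E L^p+\P(\mathcal E_r)(2/\ell)\E L^p\le2\E L^p\qquad(p=1,2).
\]
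In particular, $A_+\le2A$.

For $r\ge i+2$, we have $L_iL_r\le L_i^0L_r^0+L_i\one_{\mathcal E_r}L_r$. Condition on $\mathcal F_i$ and on the entries of $\mathbf Z$ up to slot $r-2$. This fixes $X_r^0$ and reveals nothing about the increments after slot $i$. So \eqref{eq:heat} gives $\E L_i^0L_r^0\le2A^2/(\ell\sqrt{r-i-1})$. By \eqref{eq:guard} and Cauchy--Schwarz, the other term has mean at most
\[
(2A/\ell)\big(\E L_i^2\,\P(\mathcal E_r)\big)^{1/2}\le C_m\sqrt\delta\,A^2/\ell .
\]
For small $\delta_0$, therefore, $\E L_iL_r\le3A^2/(\ell\sqrt{r-i-1})$. Each of the at most $3R$ ordered pairs with $|r-i|\le1$ contributes at most $40A^2/\ell$. Summing,
\[
\E L_+^2\le\frac{120R+12R^{3/2}}{R^2}\cdot\frac{A^2}{\ell}=(120\cdot2^{-m}+12)\frac{A^2}{\ell_+}\le\frac{20A^2}{\ell_+}.
\]
\end{IEEEproof}

\subsection{Gain per Level}\label{ssec:level}

The next lemma drives the algorithm. A vote favors the correct side by an amount proportional to $sA$, so a probe with a larger gain also improves faster.

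\begin{lemma}\label{lem:gain}
There is a universal $m\ge4$ such that the following holds for all sufficiently small $\delta_0$. If $\W$ is regular and $\delta,\ell\le\delta_0$, then $\W^+$ is regular and
\begin{equation}\label{eq:flow}
1/A_+\le1/A-0.042\,ms .
\end{equation}
\end{lemma}

\begin{IEEEproof}
\emph{Step 1: linearization.} Let $\Pi_{rx}(\mathbf S)$ be the probability, over the signs and dithers, that $X_r=x$. It is a finite linear combination of products of terms $\Phi(\pm\text{a sum of entries of }\mathbf S)$, and involves only slots up to $r-2$. Its second derivatives are bounded by $C_m$. We have
\[
A_+=\frac1R\sum_{r,x}\E[\Pi_{rx}(\mathbf S)L_{rx}].
\]
Expand $\Pi_{rx}$ around $\mathbf Z$. The terms of order zero sum to $A$, because $\Pi_{rx}(\mathbf Z)$ is independent of $L_{rx}$. By \eqref{eq:guard} and Lemma~\ref{lem:local}, the remainder is at most $C_m\E\Delta^2\cdot A/\ell\le C_m\delta^2A$ in absolute value. Thus
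\begin{equation}\label{eq:taylor}
A_+\ge A-C_m\delta^2A+\frac1R\sum_{i\le r-2}\ \sum_{x',x}\E\big[\partial_{ix'}\Pi_{rx}(\mathbf Z)\,\Delta_{ix'}L_{rx}\big].
\end{equation}

\emph{Step 2: influence of one score.} In each term, the entries of $\mathbf Z$ that occur, other than $Z_{ix'}$, are independent of $(Z_{ix'},\Delta_{ix'},L_{rx})$. Averaging over them replaces the derivative by $\frac{d}{dt}\P(X_r^0=x\mid Z_{ix'}=t)$, evaluated at $t=Z_{ix'}$.

Let $k$ be such that slots $i$ and $r$ lie in the same run of $\W^{(k+1)}$ but in different runs of $\W^{(k)}$. The scores read by the noise-only controller are i.i.d.\ and independent of its signs and dithers. Given those scores and the dithers, all votes are fixed, and the fair signs make $X_i^0$ uniform on $\mathcal X$. The digits of $X_r^0$ below $k$ use other signs, so they are uniform and independent of $X_i^0$. The digits above $k$ are shared. Digit $k$ differs exactly when $i$ and $r$ lie in different halves and the vote between them is negative.

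The value $t$ matters only when $X_i^0=x'$. The derivative therefore vanishes unless $i$ is one of the first $n_k-1$ slots of the run and $r$ lies in its second half. In that case it equals
\[
2^{-m-k}\,\chi(x',x)\,p_k(-t).
\]
Here $p_k$ is the density of the sum of $n_k-2$ independent copies of $Z$ and a standard normal. The factor $\chi$ is $0$ unless $x$ and $x'$ share their digits above $k$. If they do, it is $+1$ or $-1$ according to whether they also share digit $k$.

\emph{Step 3: summation over one level.} Write $n=n_k$. There are $R/(2n)$ runs of $\W^{(k+1)}$. In each, the contributing pairs are separated by $a+a'$ full slots, with $1\le a<n$ and $0\le a'<n$. Let $\zeta$ be the difference of two independent uniform elements of $\{\sum_{j<k}\pm d_j/2\}$. With an independent fair sign in the last term, define
\[
\kappa_k(v)=\frac{\ell}{2n^{3/2}}\sum_{a,a'}\E\big[\varphi_{\ell\sqrt{a+a'}}(v\ell+\zeta)-\varphi_{\ell\sqrt{a+a'}}(v\ell+\zeta\pm d_k)\big].
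\]
Take $(Z,\Delta,\theta_T)$ and $(L',\theta_0')$ from two independent runs of $\W$, each centered at $0$ with its own uniformly started trajectory. By the Markov property and translation invariance, level $k$ contributes to \eqref{eq:taylor} the amount
\begin{equation}\label{eq:levelk}
\delta A\cdot\E\Big[\frac{\Delta}{\delta\ell}\,\frac{L'}{A}\cdot\sqrt n\,p_k(-Z)\cdot\kappa_k\Big(\frac{\theta_0'-\theta_T}{\ell}\Big)\Big].
\end{equation}
Represent $\theta_0'-\theta_T$ in $[-1/2,1/2]$. For fixed $m$, replacing $\varphi$ by the normal density on $\mathbb R$ changes the last factor by an amount that tends to $0$ uniformly as $\ell\to0$. We make this replacement, after which $\kappa_k$ depends only on $k$.

\emph{Step 4: the limit in $k$.} The weight $\Delta L'/(\delta\ell A)$ has mean $1$. Under the probability law that it defines, $Z$ and $(\theta_0'-\theta_T)/\ell$ are tight, uniformly over regular probes, by Lemma~\ref{lem:local}. It thus suffices to show that the last two factors of \eqref{eq:levelk} are bounded and to find their locally uniform limits as $k\to\infty$.

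A standardized gamma density converges uniformly to the normal density as its shape parameter grows. Hence $\sqrt n\,p_k$ is bounded and converges locally uniformly to $1/\sqrt{2\pi}$, uniformly in $T$.

Next, $|\kappa_k|\le n^{-3/2}\sum_{a,a'}(a+a')^{-1/2}\le C$. In units of $d_k$, the shift $v\ell$ tends to $0$, and $\zeta$ tends in law to the difference of two independent uniforms on $[0,1]$. In the same units, the normal variance is $\pi\tau/18$, where $\tau=(a+a')/n$. The sum is a Riemann sum whose terms are dominated by $C\tau^{-1/2}$. Since $\ell\sqrt n/d_k=\sqrt{2\pi}/6$, we obtain, locally uniformly in $v$,
\[
\kappa_k(v)\to\frac{\sqrt{2\pi}}{12}\Big(\P(0\le U+Y\le1)-\P(1<U+Y\le2)\Big).
\]
Here $U,U_1,U_2$ are independent uniforms on $[0,1]$, $\tau=U_1+U_2$, and $Y$ is conditionally $\mathcal N(0,\pi\tau/18)$. Each of $\P(U+Y<0)$ and $\P(U+Y>1)$ is at most $\E\max\{Y,0\}=\E\sqrt\tau/6$. Moreover, $\E\sqrt\tau=\frac8{15}(2\sqrt2-1)$. The expectation in \eqref{eq:levelk} therefore converges, uniformly over regular probes, to a limit that is at least
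\[
\frac1{12}\Big(1-\frac4{15}(2\sqrt2-1)\Big)>0.0427 .
\]

\emph{Step 5: choice of constants.} There is a universal $k_0$ such that this expectation is at least $0.0427$ for $k\ge k_0$. It is at least $-C$ for all $k$. Choose $m\ge4$ so that the sum over $k<m$ is at least $0.0425m+1$. Then choose $\delta_0$ so that the Taylor remainder and the wrapping errors total at most $\delta A$. This gives $A_+\ge A(1+0.0425m\delta)$, and so
\[
\frac1A-\frac1{A_+}\ge\frac{0.0425\,ms}{1+0.0425\,m\delta}\ge0.042\,ms
\]
for small $\delta_0$.

Finally, the beams of $\W^+$ point within $3\ell+\sum_{k<m}d_k/2\le3\ell_+$ of its center. Together with $A_+\ge A$ and Lemma~\ref{lem:second}, this shows that $\W^+$ is regular.
\end{IEEEproof}

\subsection{Confidence}\label{ssec:conf}

One run of a probe with small constant strength is still unreliable. The visits of a random walk to a point cluster in time, however, and the statistic \eqref{eq:Q} detects this clustering.

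\begin{lemma}\label{lem:test}
Fix a sufficiently small $\delta_0$. There is $p_0>0$, and for every $\alpha>0$ a constant $C_\alpha\ge1$, with the following property. For any regular probe with $\delta_0/2\le\delta\le\delta_0$, the procedure of Section~\ref{ssec:det} is a $(p_0,\alpha)$-test at every scale $u\in[C_\alpha\ell,1/24]$.
\end{lemma}

\begin{IEEEproof}
Take $X=0$. For one run, put
\[
h(\omega)=\E[\Phi(Z+\Delta)-\Phi(Z)\mid\omega].
\]
Then $0\le h\le\min\{1,\E[\Delta\mid\omega]\}$, so $\E h\le\ell$ under a uniform start. By Lemma~\ref{lem:local}, there is a universal $t$ with $\E[\Delta;\Theta\le t\ell,|Z|\le t]\ge\delta\ell/2$. For small fixed $\delta_0$, Taylor's formula gives
\begin{equation}\label{eq:hlow}
\E[h;\Theta\le t\ell]\ge\Phi'(t)\delta\ell/2-C\delta^2\ell\ge c\ell .
\end{equation}

Given $\omega$, the $\psi_i$ are independent and bounded by $1$ in absolute value. Their means $h_i$ are the values of $h$ on the successive slots. Thus $Y=\E[Q\mid\omega]=\sum_{i<i'}q(i'-i)h_ih_{i'}$, and
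\begin{align}
\operatorname{Var}(Q\mid\omega)&\le\sum_{i<i'}q(i'-i)^2+\sum_i\Big(\sum_{i'\ne i}q(|i'-i|)h_{i'}\Big)^2\notag\\
&\le C\ln N\,\Big(N+\big(\textstyle\sum_ih_i\big)^2\Big).\label{eq:var}
\end{align}

Suppose that $\omega$ stays at distance at least $100u$ from $0$. By \eqref{eq:meansignal} and \eqref{eq:sidelobe}, $h_i\le s\ell/(M(100u)^2)\le1/N$. Then $Y\le1$, and Chebyshev's inequality bounds the alarm probability by $C(\ln N)^{-1/2}$.

Suppose instead that $\theta_0$ is fixed with $|\theta_0|\le u$. After the waiting period, the direction has density at most $2/(\ell\sqrt N)$. For $i_1\le\dots\le i_p$ with $p\le4$, the Markov property and \eqref{eq:heat} give
\begin{equation}\label{eq:products}
\E[h_{i_1}\cdots h_{i_p}]\le CN^{-1/2}\prod_{j<p}q(i_{j+1}-i_j),
\end{equation}
where we use $h\le1$ for gaps equal to $0$ or $1$. In the other direction, restrict the trajectory to $[-t\ell,t\ell]$ during slots $i$ and $i'\ge i+2$. Then \eqref{eq:hlow} and the lower bound in \eqref{eq:heat} give $\E h_ih_{i'}\ge cN^{-1/2}q(i'-i)$. For large $N$, it follows that $\E Y\ge c\sqrt N\ln N$.

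To bound $\E Y^2$, sort the four indices and call their successive gaps $a_1,a_2,a_3$. The three possible pairings carry the weights
\[
q(a_1)q(a_3),\qquad q(a_1+a_2)q(a_2+a_3),\qquad q(a_1+a_2+a_3)q(a_2).
\]
Each is at most $q(a_j)q(a_{j'})$ for some $j\ne j'$. By \eqref{eq:products},
\[
\E Y^2\le C\sqrt N\Big(\sum_{d=0}^Nq(d)^2\Big)^2\sum_{d=0}^Nq(d)\le CN(\ln N)^2 .
\]
The Paley--Zygmund inequality now gives $\P(Y\ge\E Y/2)\ge2p_0$ for a constant $p_0>0$. Also, \eqref{eq:products} gives $\E(\sum_ih_i)^2\le CN$, so $\E(Q-Y)^2\le CN\ln N$ by \eqref{eq:var}. For large $N$, Chebyshev's inequality shows that the alarm probability is at least $p_0$. Choosing $C_\alpha$ large makes $N$ large enough for both requirements.
\end{IEEEproof}

\subsection{Zooming In and Zooming Out}\label{ssec:zoom}

A stage finds the ME with probability of order $\epsilon$, while the motion during the stage costs only order $\epsilon^2$. The zoom-out rate $\eta=\epsilon^{3/2}$ lies between the two.

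\begin{lemma}\label{lem:zoom}
For every $p>0$ there is $\epsilon\in(0,1/800]$ with the following property. If $u_0\ge1/M$ and $(p,\epsilon^2)$-tests exist at all scales $u\in[u_0,1/24]$, then the policy of Section~\ref{ssec:loop} has long-run gain at least $\epsilon^{5/2}/(512u_0)$.
\end{lemma}

\begin{IEEEproof}
If $w_0>1$, a fixed beam suffices. Otherwise, let $\theta$ be the direction at the start of a stage, and put
\[
e=|\theta-\hat\theta|,\qquad V=w^2+e^4/w^2 .
\]
Call the stage \emph{good} if $w<2w_0$ and $e\le5w$. Condition on everything up to its start, and let $V'$ be the next value of $V$. The range $D$ of the walk during the stage satisfies $\E D^4\le C(\epsilon w)^4$. There are three outcomes.

\emph{An alarm with $|\theta-X|>w/4$.} If $D\le w/8$, the ME stays at distance at least $w/8\ge100\epsilon w$ from $X$. Given $X$ and $\omega$, this outcome thus has probability at most $\epsilon^2+\one\{D>w/8\}$. On it, $V'\le w^2+4(e+4w+D)^4/w^2$. Its contribution to $\E V'$ is at most $C\epsilon^2V$.

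\emph{An alarm with $|\theta-X|\le w/4$.} Let $P$ be its probability. This outcome requires $e\le5w$, and on it
\[
V'\le\frac{w^2}4+w_0^2\one_{\rm good}+\frac{4(w/4+D)^4}{w^2}\le\frac38w^2+w_0^2\one_{\rm good}+\frac{32D^4}{w^2}.
\]

\emph{No alarm.} The width becomes $\tilde w=\min\{(1+\eta)w,1\}$. The net displacement is a centered normal of variance at most $4\epsilon^2w^2$. So the fourth moment of the final distance to the old center is at most $e^4+C\epsilon^2w^2V$.

Adding the three contributions gives
\[
\E V'\le\tilde w^2+\frac{e^4}{\tilde w^2}-\frac58Pw^2+C\epsilon^2V+w_0^2\one_{\rm good}.
\]
If $e\le3w$, then $X$ falls within $\epsilon w$ of $\theta$ with probability at least $\epsilon/4$, so $P\ge p\epsilon/4$. In this case $V\le82w^2$, and the first two terms sum to at most $V+3\eta w^2$. If $e>3w$, then $w<1/6$ and $\tilde w=(1+\eta)w$. The first two terms then sum to at most $V+3\eta w^2-\eta e^4/w^2\le(1-0.9\eta)V$. In both cases, for $\epsilon$ small enough,
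\begin{equation}\label{eq:drift}
\E V'\le(1-\eta/2)V+w_0^2\one_{\rm good}.
\end{equation}

Sum \eqref{eq:drift} over the stages that begin by time $N$, whose number is a bounded stopping time. A stage lasts at most $4\epsilon^2V/\sigma^2$ samples, so the values of $V$ over these stages add up to at least $N\sigma^2/(4\epsilon^2)$. The expected number of good stages is therefore at least $\eta N\sigma^2/(8\epsilon^2w_0^2)-O(1)$ as $N\to\infty$.

In a good stage, the ME stays within $7w$ of $\hat\theta$ with probability at least $1/2$. Each free sample then has mean gain at least $(16w)^{-1}\int_{-w}^wF\ge1/(32w)$, by \eqref{eq:fejer} and $w\ge1/M$. There are at least $\epsilon^2w^2/\sigma^2$ free samples, so the stage collects an expected total gain of at least $\epsilon^2w_0/(64\sigma^2)$. Since stages have bounded length, the long-run gain is at least $\eta/(512w_0)$.
\end{IEEEproof}

\subsection{Proofs of the Theorems}\label{ssec:proofs}

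\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
For $s\le1$ we have $\rho M\le s$, and the series of $I_0$ gives $s\le\bar s\le s(1+0.14s^2)$. Hence $\pi/\bar s\ge\pi/s-1/2$. Apply Lemma~\ref{lem:converse} with $K=\max\{1,M/\sinh(\pi/s-2)\}$. Then $\lambda\le\pi/s-2$, so the denominator in \eqref{eq:converse} is at least $s/\pi$. The numerator is at most $CKs^{-1/2}$, and $K\le C(1+Me^{-\pi/s})$. This proves the upper bound.

For the lower bound, note that $G^*$ is nondecreasing in $\rho$. Indeed, for $0<t<1$ and an independent $v'\sim\mathcal{CN}(0,1)$, the variable $|\sqrt{ty_n}+\sqrt{1-t}\,v'|^2$ is distributed as an RSRP measurement at SNR $t\rho$. It is therefore enough to treat $s\le\delta_0/2$.

Let $A_j$ and $\ell_j$ be the gain and scale of $\W_j$. Iterating Lemma~\ref{lem:gain} from the base probe gives
\begin{equation}\label{eq:iterate}
0<1/A_J\le1-0.042\,s\,mJ .
\end{equation}
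Since $1/0.042<24$, it follows that
\[
\ell_J=2^{mJ}\ell_0\le\frac{\sqrt2\cdot2^{1/(0.042s)}}{sM}\le\frac{C\,2^{24/s}}{M}.
\]
If $\ell_J>\delta_0$, then $M2^{-24/s}\le C$, and $G^*\ge1$ suffices. Otherwise $\W_J$ is regular, and its strength lies in $[\delta_0/2,\delta_0]$ by the stopping rule and Lemma~\ref{lem:second}. Take the $\epsilon$ that Lemma~\ref{lem:zoom} provides for $p=p_0$. Lemma~\ref{lem:test} supplies the required tests with $u_0=C_{\epsilon^2}\ell_J$. Thus $G^*\ge c/\ell_J\ge cM2^{-24/s}$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:threshold}]
The case $b>24$ is Theorem~\ref{thm:main} with $s=b/H$. For $b<b_0$, apply Lemma~\ref{lem:converse} with $K=H^{-3/4}$. Then $K\sqrt\lambda\to0$, $\bar s/K\to0$ and $\bar s\lambda/\pi\to b/b_0$, which gives the upper bound.

Repeating $\W_J$ forever has gain $A_J$, because the direction is uniform at the start of each run. Either $A_J\ge\delta_0H/(2b)$, which tends to infinity, or $\ell_J>\delta_0$. In the latter case $mJ\ge\log_2(\delta_0sM/\sqrt2)=(1-o(1))H$, and \eqref{eq:iterate} gives the lower bound.
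\end{IEEEproof}

\subsection{Comparison to Complex Samples}\label{ssec:coherent}

The simulations in \cite{dbz} find RSRP-based tracking competitive with a Bayesian tracker that uses complex samples and a known channel coefficient. In the regime studied here, the two kinds of measurement are far apart.

\begin{proposition}
If the policy observes $z_n$ in place of $y_n$, its optimal long-run gain is at least $c\min\{M,\rho/\sigma^2\}$. For $s\le1$, this is at least $csM$.
\end{proposition}

\begin{IEEEproof}
Lemma~\ref{lem:zoom} uses only the defining properties of a test. For $1/M\le u\le1/24$, let $n=\lceil u^2/\sigma^2\rceil$ and $k=\lfloor1/(24u)\rfloor\ge1/(48u)$. Steer the first $k$ antennas toward $X$ with equal weights. The amplitude is $k^{-1/2}\sum_{i<k}e^{-2\pi\jmath i(\theta-X)}$. Its real part is at least $\sqrt k/2$ when $|\theta-X|\le4u$. Its modulus is at most $\sqrt k/4$ when $|\theta-X|\ge100u$.

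Raise an alarm if the average of $\mathrm{Re}\,z$ over the last $n$ samples exceeds $\frac38\sqrt{\rho k}$. The averaged noise reaches $\frac18\sqrt{\rho k}$ in modulus with probability at most $C\sigma^2/(\rho u)$. By Kolmogorov's inequality, the ME stays within $3u$ of its start with probability at least $5/9$. We thus have a $(1/2,\epsilon^2)$-test whenever $u\ge\max\{1/M,C\sigma^2/(\rho\epsilon^2)\}$, and Lemma~\ref{lem:zoom} applies.
\end{IEEEproof}

\section{Conclusion}

Power measurements can track a random walk at an SNR of order $\sigma/\log M$, and at no smaller order. At that SNR, the time needed to compare two beams reliably exceeds the alignment time by a factor of order $H^2$ at every level. Tracking remains possible because weak decisions at different levels reinforce one another.

The results concern a single path of constant amplitude under Gaussian jumps, and do not cover the acceleration model also studied in \cite{dbz}. We have not optimized $m$, $\delta_0$ or $\epsilon$, so NBS establishes a scaling law and is not tuned for arrays of practical size. Whether the transition occurs at a single value of $b$, which would have to lie in $[\pi/\ln2,\,24]$, remains open.

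\end{document}
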